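\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}

\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Divisibility and Dynamic Persuasion: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Why does a failure of divisibility let a sender profit from a second experiment?
\citet{kobayashi} states that, for regular distortion rules with prior independence
under certainty, one-step and two-step persuasion always have the same value exactly
when the rule is divisible. We prove necessity, under those hypotheses, by writing
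down one environment and one strategy. We prove sufficiency under a continuity
condition at the boundary of the simplex, which the original proof uses but the
original statement omits. An example shows that sufficiency is false without it.
A variant of our construction removes prior independence under certainty.
\end{abstract}

\section{Introduction}

A receiver who departs from Bayes' rule may reach different conclusions from the same
evidence, depending on whether it arrives whole or in pieces. \citet{cripps} calls an
updating rule \textit{divisible} if this never happens. It is natural to expect that
a sender can exploit any rule that is not divisible. The difficulty is that a dynamic
strategy has to beat every static experiment, including those that convey quite
different evidence.

The main result of \citet[Theorem 1]{kobayashi} addresses this problem. For regular
distortion rules that satisfy prior independence under certainty, it asserts the
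equivalence of three properties: divisibility, equality of the static and dynamic
payoff sets in all environments, and equality of the static and dynamic values in all
environments. Its hard part is the passage from equal values to divisibility.

This paper replaces that passage with a direct construction
(Theorem~\ref{thm:main}). Let the receiver report her belief, undo the one-step
distortion, and pay the sender a linear function of the result. All static experiments
then earn the same amount, so there is no static problem left to solve. Next, take one
history at which divisibility fails, and reveal the state at every other history.
The sender's gain comes from that one history, and for the right linear function it is
a squared norm.

The passage from divisibility to equal payoff sets is also short, but here the original
statement needs a correction. Its hypotheses constrain the rule only at full-support
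priors, whereas the receiver may enter the second step having ruled out a state.
Proposition~\ref{prop:boundary} gives a rule that meets all of those hypotheses, is
divisible, and still lets the sender gain. We therefore make explicit the limit that
the original proof takes at such beliefs, and call it \textit{boundary continuity}.
It is assumed for this implication only.

Finally, a small change in the construction shows that prior independence under
certainty can be dropped (Theorem~\ref{thm:general}). The sender remains an
expected-utility maximizer, but with a payoff that depends on the state.

\textit{Related Literature}.
The model descends from \citet{kg} and from the systematic distortions of \citet{dz}.
Its two-step version, its axioms, and the characterization are due to
\citet{kobayashi}. His proof of necessity separates sets of probability measures in
the weak topology, derives a moment condition, deduces that a certain map is affine,
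and identifies that map at the vertices of the simplex. We keep three of his
ingredients: belief reports under a quadratic score, the inverse of the one-step
distortion together with Bayes plausibility, and the use of prior independence at the
vertices. What is new is the explicit payoff and strategy that combine them. With
these, we need no topology on measures, no separation theorem, and no affinity
argument. For sufficiency we use his perturbation of the first experiment, applied to
one history at a time.

\citet[Corollary 6]{yy} obtain a related characterization from a duality theory for
stochastic orders. Their sender's objective is a general function of both players'
beliefs, so they have more objectives with which to detect a failure of divisibility
than are available here. \citet{ad} give constructive proofs of gains from sequential
persuasion for particular classes of rules and environments. The closest precursor of
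our construction is their Example 3, where a linear payoff makes all static experiments
equally good against a receiver who underreacts linearly. Composing the payoff with the
inverse distortion produces this indifference for every regular rule. The payoff in
Theorem~\ref{thm:general} is a bet on the state, in the spirit of Dutch book arguments
for conditioning \citep{teller}.

\section{Framework}

We recall the model of \citet{kobayashi}, describing each signal by its vector of
likelihoods.

\subsection{Environment}

The state space $\Theta$ is finite, with $|\Theta|\ge2$. Beliefs form the simplex
$\Delta(\Theta)\subset\R^\Theta$, with vertices $\delta_\theta$, and
$\Delta^\circ(\Theta)$ is the set of full-support beliefs. Products, powers, and ratios
of vectors are taken coordinate by coordinate. We write $\one$ for the vector of ones,
and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm.

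A \textbf{persuasion environment} $(\Theta,p,A,u,v)$ specifies a common prior
$p\in\Delta^\circ(\Theta)$, a compact metrizable action set $A$, and continuous
utilities $u,v:A\times\Theta\to\R$ for the receiver and the sender, respectively.
A receiver with belief $y$ takes an optimal action $\hat a(y)$. Ties go to the sender,
although none of our arguments depends on this. If the sender's belief is $x$, the
sender expects
\[
  \hat v(x,y):=\sum_{\theta}x(\theta)\,v(\hat a(y),\theta).
\]
Our theorems hold for each $\Theta$ separately, and hence also when $\Theta$ varies.

\subsection{Static persuasion}

An experiment assigns to each state $\theta$ a distribution $\sigma_\theta$ on a
sufficiently large finite signal set $S$; we need only $|S|\ge|\Theta|+1$. The
\textbf{likelihood} of signal $s$ is the vector $(\sigma_\theta(s))_{\theta\in\Theta}$.
For a belief $y$ and a vector $\ell\in\R_+^\Theta$ with $\langle\ell,y\rangle>0$,
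Bayes' rule gives the posterior
\[
  \B(\ell,y):=\frac{\ell y}{\langle\ell,y\rangle}.
\]
The sender uses Bayes' rule. The receiver uses a \textbf{distortion rule}
$D=(D_y)_{y\in\Delta(\Theta)}$, where $D_y$ maps beliefs concentrated on the support of
$y$ into $\Delta(\Theta)$. A signal with likelihood $\ell$ moves her from $y$ to
\[
  U(y,\ell):=D_y(\B(\ell,y)).
\]
Rescaling $\ell$ changes neither posterior. Let $\V^1(p,D)$ be the set of expected
sender payoffs attainable with one experiment.

\subsection{Dynamic persuasion}

A dynamic strategy consists of a first experiment and, for each of its signals, a
second experiment. A \textbf{history} is a pair of signals that occurs with positive
probability. If the two signals have likelihoods $k$ and $\ell$, the history has
probability $\langle k\ell,p\rangle$, the sender's final belief is $\B(k\ell,p)$, and
the receiver acts on the belief $U(U(p,k),\ell)$. Let $\V^2(p,D)$ be the set of
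expected sender payoffs attainable with dynamic strategies. Under every strategy,
static or dynamic, the sender's final belief has mean $p$.

\section{Motivating Example: Revealing the State at All but One History}

Let $\Theta=\{0,1\}$, write beliefs as probabilities of state $1$, and let $p=1/2$.
Suppose the receiver follows the rule $U(y,\ell)\propto y^\alpha\ell^\beta$ of
\citet{grether}, with $\alpha>0$ and $\beta=1$, and that her action is her belief.
Because the prior is uniform, her first update is Bayesian. Her expected action is
therefore $1/2$ under every static experiment.

Now let the first signal match the state with probability $3/4$. After the low signal,
reveal the state. After the high signal, run an uninformative experiment, which moves
the receiver from $3/4$ to $b=3^\alpha/(1+3^\alpha)$. She agrees with the sender at all
other histories, so her expected action is
\[
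  \tfrac12+\tfrac12\left(b-\tfrac34\right).
\]
A sender with utility $v(a,\theta)=(b-\frac34)a$ gains $\frac12(b-\frac34)^2$, which
is positive unless $\alpha=1$. The general proof has the same form.

\section{Characterization Results}

The first three definitions are those of \citet{kobayashi}.

\begin{dfn}
The rule $D$ is \textbf{regular} if $(p,q)\mapsto D_p(q)$ is continuous on
$\Delta^\circ(\Theta)\times\Delta(\Theta)$ and, for each $p\in\Delta^\circ(\Theta)$,
the map $D_p$ is injective and the support of $D_p(q)$ contains that of $q$ for every $q$.
\end{dfn}

The support condition makes the receiver's second update well defined at every history.

\begin{dfn}
The rule $D$ satisfies \textbf{prior independence under certainty} if
$D_{D_p(q)}(\delta_\theta)=D_p(\delta_\theta)$ whenever
$p,q\in\Delta^\circ(\Theta)$ and $\theta$ is in the support of $D_p(q)$.
\end{dfn}

For a regular rule, that support is all of $\Theta$.

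\begin{dfn}
A regular rule $D$ is \textbf{divisible} if $D^{II}_q(r;p)=D_p(r)$ for all
$p,q,r\in\Delta^\circ(\Theta)$, where
\[
  D^{II}_q(r;p):=D_{D_p(q)}\bigl(\B(D_p(q)/q,\,r)\bigr)=U\bigl(D_p(q),\,r/q\bigr).
\]
\end{dfn}

Thus $D^{II}_q(r;p)$ is where the receiver ends up when the sender's belief moves from
$p$ to $q$ to $r$. For a regular rule, none of these definitions restricts $D_y$ at a
belief $y$ without full support. The next one does.

\begin{dfn}
A regular rule $D$ is \textbf{boundary continuous} if, for all
$p\in\Delta^\circ(\Theta)$ and $k,\ell\in\R_+^\Theta$ with $k\ell\ne0$,
\begin{equation}\label{eq:boundary}
  \lim_{\varepsilon\downarrow0}U\bigl(U(p,k+\varepsilon\one),\ell\bigr)
  =U\bigl(U(p,k),\ell\bigr).
\end{equation}
\end{dfn}

Regularity already gives \eqref{eq:boundary} when $U(p,k)$ has full support. A regular
rule is boundary continuous whenever $U(y,\ell)$ is continuous in the prior $y$ on its
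domain. This covers Grether's rule with $\alpha,\beta>0$, and linear underreaction,
$U(y,\ell)=\lambda\B(\ell,y)+(1-\lambda)y$ with $\lambda\in(0,1]$.
Section~\ref{sec:discussion} locates \eqref{eq:boundary} in the original proof and
shows that it cannot be omitted.

\begin{thm}[cf.\ \citealp{kobayashi}, Theorem 1]\label{thm:main}
Let $D$ be regular and satisfy prior independence under certainty. Consider the
following statements.
\begin{enumerate}
  \item $D$ is divisible.
  \item $\V^1(p,D)=\V^2(p,D)$ in every persuasion environment.
  \item $\sup\V^1(p,D)=\sup\V^2(p,D)$ in every persuasion environment.
\end{enumerate}
Then $2\implies3\implies1$. If $D$ is boundary continuous, then also $1\implies2$, and
the three statements are equivalent.
\end{thm}

\noindent\textit{Proof Sketch}.
Under divisibility and boundary continuity, the receiver's final belief is $D_p$ of the
sender's, so two experiments can be merged into one. For the converse, suppose
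$b:=D^{II}_q(r;p)$ differs from $D_p(r)$. Let $g$ invert $D_p$, and pay the sender
$\langle g(b)-r,\,g(a)-p\rangle$ when the receiver reports $a$. Every static experiment
earns zero. A strategy that follows the path $p\to q\to r$ with positive probability,
and otherwise reveals the state, earns that probability times $\|g(b)-r\|^2$.
Appendix~\ref{app:main} gives the full proof.

\subsection{Dropping Prior Independence under Certainty}

Prior independence under certainty serves only to make the other histories contribute
zero. A state-dependent payoff can do this instead. We let the sender bet on the state
at the odds $g(a)$, with a stake that vanishes at the beliefs reached at those histories.

\begin{thm}\label{thm:general}
For every regular rule $D$, the statements in Theorem~\ref{thm:main} satisfy
$2\implies3\implies1$. If $D$ is also boundary continuous, they are equivalent.
\end{thm}

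\citet[Section 5.2]{kobayashi} observes that the axiom can be removed if the sender's
utility may depend on beliefs in an arbitrary way. By Theorem~\ref{thm:general}, this
enlargement of the model is unnecessary. The proof is in Appendix~\ref{app:general}.

\section{Discussion}\label{sec:discussion}

Boundary continuity asks for nothing beyond what the original proof uses. In the proof
of his Lemma 3, \citet{kobayashi} mixes the first experiment with noise, which replaces
each likelihood $k$ by a multiple of $k+\varepsilon\one$ for some small
$\varepsilon>0$. He then concludes, from continuity of $D$, that the receiver's final
belief converges as the noise vanishes. That conclusion is exactly
\eqref{eq:boundary}. When $U(p,k)$ lacks full support, regularity does not imply it,
and the theorem can fail.

\begin{prop}\label{prop:boundary}
There is a rule that, on every finite state space, is regular, is divisible, and
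satisfies prior independence under certainty, but for which
$\sup\V^2(p,D)>\sup\V^1(p,D)$ in an environment with three states and two actions.
\end{prop}

One can also repair the statement by restricting the sender instead of the rule.
Suppose the receiver's belief after the first step is required to have full support.
Then \eqref{eq:boundary} holds at every admissible history, and all strategies
constructed in the proofs of Theorems~\ref{thm:main} and~\ref{thm:general} remain
admissible. In that model, the same proofs show that the three statements are
equivalent for every regular rule.

\appendix

\section{Proofs and Lemmas}

\subsection{A Preliminary Result}

We first put divisibility in the form studied by \citet{cripps}, allowing likelihoods
to vanish.

\begin{lem}\label{lem:merge}
Let $D$ be regular, boundary continuous, and divisible. Then
$U(U(p,k),\ell)=U(p,k\ell)$ for all $p\in\Delta^\circ(\Theta)$ and
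$k,\ell\in\R_+^\Theta$ with $k\ell\ne0$.
\end{lem}

\begin{proof}
For strictly positive $k$ and $\ell$, this is divisibility at $q=\B(k,p)$ and
$r=\B(k\ell,p)$, since $r/q$ is proportional to $\ell$. In general, apply that case to
$k+\varepsilon\one$ and $\ell+\eta\one$. If $y$ has full support, as $p$ and
$U(p,k+\varepsilon\one)$ do, then $U(y,\cdot)$ is continuous on
$\R_+^\Theta\setminus\{0\}$. We may therefore let $\eta\downarrow0$, and then let
$\varepsilon\downarrow0$, using \eqref{eq:boundary} on the left-hand side.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\subsubsection*{$1\implies2$}

Assume boundary continuity. By Lemma~\ref{lem:merge}, at any history $h$ the receiver
holds the belief $D_p(x_h)$, where $x_h$ is the sender's belief. Hence placing an
uninformative experiment before a static one leaves its payoff unchanged, and
$\V^1(p,D)\subseteq\V^2(p,D)$.

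Conversely, a dynamic strategy has the same payoff $z$ as the single experiment that
announces its history. It remains to fit that experiment into $S$. The vector $(p,z)$
is an average of the vectors $\bigl(x_h,\hat v(x_h,D_p(x_h))\bigr)\in\R^{|\Theta|+1}$.
By Carath\'eodory's theorem, a nonnegative combination of vectors in $\R^d$ is a
nonnegative combination of at most $d$ of them. Let $\lambda_h>0$ be the resulting
weights, on at most $|\Theta|+1$ histories. The experiment
$\sigma_\theta(h):=\lambda_hx_h(\theta)/p(\theta)$ sends $h$ with probability
$\lambda_h$ and posterior $x_h$, so $z\in\V^1(p,D)$.

\subsubsection*{$2\implies3$}

Equal sets have equal suprema.

\subsubsection*{$3\implies1$}

Suppose $b:=D^{II}_q(r;p)\ne D_p(r)$ for some $p,q,r\in\Delta^\circ(\Theta)$.

\medskip\noindent\textit{The environment}.
Take the prior $p$, the compact action set $A:=D_p(\Delta(\Theta))\cup\{b\}$, and
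$u(a,\theta):=-\|a-\delta_\theta\|^2$. At belief $y$, the receiver's expected utility
is $-\|a-y\|^2$ plus a term free of $a$. Thus $\hat a(y)=y$ for $y\in A$.

Define $g:A\to\Delta(\Theta)$ by $g(D_p(x))=x$; if $b\notin D_p(\Delta(\Theta))$, let
$g(b)$ be any belief other than $r$. In either case $w:=g(b)-r\ne0$. The map $g$ is
continuous, because $D_p$ is a continuous injection on a compact set and an added point
is isolated. Set
\[
  v(a,\theta):=\langle w,\,g(a)-p\rangle.
\]
Let $\tilde a$ be the receiver's action and $\tilde x$ the sender's final belief. Since
$\E[\tilde x]=p$, the payoff of any strategy equals
\begin{equation}\label{eq:payoff}
  \E\bigl[\langle w,\,g(\tilde a)-\tilde x\rangle\bigr].
\end{equation}
A static experiment has $\tilde a=D_p(\tilde x)$, so $\V^1(p,D)=\{0\}$.

\medskip\noindent\textit{The strategy}.
Choose $\varepsilon>0$ so that all coordinates of $k:=\varepsilon q/p$ and
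$\ell:=\varepsilon r/q$ are below $1$. In state $\theta$, the first experiment sends
$*$ with probability $k(\theta)$, and $\circ$ otherwise. After $*$, the second
experiment sends $*$ with probability $\ell(\theta)$, and announces $\theta$ otherwise.
After $\circ$, it announces $\theta$.

Each first signal induces a full-support Bayesian posterior $q'$, with $q'=q$ after
$*$. So when $\theta$ is announced, $\tilde x=\delta_\theta$ and the receiver's belief
is $D_{D_p(q')}(\delta_\theta)=D_p(\delta_\theta)$, by prior independence under
certainty. Such histories contribute zero to \eqref{eq:payoff}. The only other history
is $(*,*)$. It has probability $\langle k\ell,p\rangle=\varepsilon^2$, and there
$\tilde x=r$ and $\tilde a=U(D_p(q),r/q)=b$. The strategy therefore earns
$\varepsilon^2\|w\|^2>0$, and statement 3 fails. \qed

\subsection{Proof of Theorem \ref{thm:general}}\label{app:general}

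Prior independence under certainty was used only for $3\implies1$. Suppose $D$ is
regular and not divisible, and take $p,q,r,b,\varepsilon,k,\ell$ and the strategy as
above. The receiver's interim beliefs $y_*:=U(p,k)$ and $y_\circ:=U(p,\one-k)$ have
full support, so $D_{y_*}$ and $D_{y_\circ}$ are injective.

We first arrange that only $(*,*)$ leads to the belief $b$. An announcement after $*$
gives $D_{y_*}(\delta_\theta)$, which differs from $b=D_{y_*}(\B(\ell,y_*))$ because
$\B(\ell,y_*)$ has full support. If some announcement after $\circ$ gives
$D_{y_\circ}(\delta_\theta)=b$, replace the experiment after $\circ$ with an
uninformative one. This gives $D_{y_\circ}(y_\circ)\ne b$.

Let $Y$ be the finite nonempty set of the receiver's final beliefs at histories other
than $(*,*)$, so that $b\notin Y$. Enlarge $A$ to $A\cup Y$, with the same formula for
$u$. Extend $g$ arbitrarily to the new points, which are isolated, and keep
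$w=g(b)-r\ne0$. Define the continuous utility
\[
  v(a,\theta):=\dist(a,Y)\,\langle w,\,g(a)-\delta_\theta\rangle.
\]
For $y\in A\cup Y$, we have $\hat v(x,y)=\dist(y,Y)\,\langle w,\,g(y)-x\rangle$. This
vanishes when $y=D_p(x)$, so $\V^1(p,D)=\{0\}$. It also vanishes when $y\in Y$, so the
dynamic strategy earns $\varepsilon^2\dist(b,Y)\,\|w\|^2>0$. \qed

\subsection{Proof of Proposition \ref{prop:boundary}}

If the support of $y$ has exactly two states, let $D_y(x)$ be proportional to $x^2/y$
on that support and zero elsewhere, so that $U(y,\ell)=\B(\ell^2,y)$. For all other
$y$, let $D_y(x)=x$. On any given state space, the rule at full-support priors is
$U(y,\ell)=\B(\ell^\beta,y)$ for a fixed $\beta\in\{1,2\}$. It is therefore regular and
fixes each $\delta_\theta$, which gives prior independence under certainty. It is
divisible because $k^\beta\ell^\beta=(k\ell)^\beta$.

Let $\Theta=\{1,2,3\}$ with the uniform prior, $A=\{0,1\}$,
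$u(a,\theta)=a\,(\delta_1(\theta)-3/4)$, and $v(a,\theta)=a$. The receiver takes action
$1$ only if she puts probability at least $3/4$ on state $1$. Her first update is
Bayesian, so by Markov's inequality no static experiment earns more than
$(1/3)/(3/4)=4/9$.

Now let the first experiment disclose whether $\theta=3$. If $\theta\ne3$, the
receiver's belief becomes $(1/2,1/2,0)$. Follow this with an experiment in which one
signal has likelihood $(1,1/2,0)$. That signal moves her to $(4/5,1/5,0)$, where she
takes action $1$. This history has probability $1/3+1/6=1/2>4/9$. \qed

\end{document}
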